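# On the Existence of Loss Optimal Selection Rules and the Best Attainable Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for choosing between estimators is asymptotically loss optimal if its squared error is asymptotically equivalent to that of the candidate which happens to be closer to the target. Altman and Léger showed that certain prediction based criteria have this property for slowly converging location estimators, but fail at rate $n^{1/2}$. We ask when any rule at all can have it.

For i.i.d. data, an arbitrary real parameter, and two estimators with a nonsingular joint Normal limit at rate $n^p$, $0<p<1$, we show that a loss optimal rule exists if and only if the parameter can be estimated with error $o_P(n^{-p})$. The proof turns the rule into the faster estimator. A constructed example shows that the equivalence can fail for every $p\ge1$, and that the exponent in a quantitative version is sharp.

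For translation equivariant estimators of a center of symmetry with a centered nonsingular Normal limit at rate $n^{1/2}$, loss optimality is attainable exactly when the Fisher information is infinite. Otherwise we find the best limiting probability of a correct choice.

**Keywords:** cross-validation, loss optimality, rate of convergence, sample splitting, Fisher information, location estimation

## 1 Introduction

A selection criterion can be asked to find the estimator that is best on average, or the one that is best for the sample at hand. These goals are called risk optimality and loss optimality. In smoothing with a global loss, cross-validation (CV) achieves the second (Härdle and Marron, 1985). For a single real parameter the loss remains random in the limit, and so does the identity of the better estimator.

M. Stone (1977) and Pruitt (1988) found that CV can fail in the location problem. Altman and Léger (1995) related this to the rate $n^p$ of the candidates. For asymptotically Normal estimators of a mean, they proved that adjusted residual sums of squares and validation on a second sample are loss optimal when $p<1/2$, and showed how the argument breaks down at $p=1/2$. They also observed that, for Normal data, neither the mean nor the median has the smaller loss with probability tending to one. This raises the question of whether the boundary $1/2$ belongs to these criteria or to the selection problem itself.

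To our knowledge, later work does not answer this question. Yang (2007) and Wager (2020) prove consistency of CV when one fixed candidate is better with probability tending to one. Hall and Johnstone (1992) give bounds for estimating the bandwidth that minimizes integrated squared error. Trippe, Deshpande and Broderick (2022) compare realized losses, mainly in Gaussian models, and control the probability of one of the two possible mistakes.

In this article we give a condition that is necessary and sufficient in every i.i.d. model. For two estimators with a nonsingular joint Normal limit and $p<1$, loss optimal selection is possible exactly when some third estimator converges faster than they do. Sufficiency is elementary, and in the positive results of Altman and Léger the third estimator is a sample mean. Our main result is necessity. A rule supplies only one bit of information about the parameter, but these bits can be assembled into a faster estimator. The critical exponent for this to be possible in general is $1$.

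Section 2 contains the equivalence, a quantitative version, and an example showing that both are sharp. It then treats location estimators at rate $n^{1/2}$, where classical efficiency theory gives the exact best probability of a correct choice. Section 3 evaluates this probability for the mean and median, and Section 4 concludes.

## 2 Existence and Non-existence of Loss Optimal Selection Rules

Let $y_1,\dots,y_n$ be i.i.d. from a distribution $F$ in a class $\mathcal F$ on an arbitrary sample space, and let $\theta=\theta(F)$ be real. Let $\hat\theta_{1,n}$ and $\hat\theta_{2,n}$ be estimators defined for every sample size. A *selection rule* is any measurable procedure that returns one of them, denoted by $\tilde\theta_n$. Estimators and rules may use an auxiliary random variable independent of the data.

The rule is *loss optimal on $\mathcal F$* if, for every $\eta>0$,

$$\sup_{F\in\mathcal F}P_F\Big\{(\tilde\theta_n-\theta)^2>(1+\eta)\min_j(\hat\theta_{j,n}-\theta)^2\Big\}\to0. \tag{1}$$

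An estimator $T_n$ is *faster than $n^p$ on $\mathcal F$* if $\sup_F P_F(n^p|T_n-\theta|>x)\to0$ for every $x>0$. A property holds *at $F$* if it holds on $\{F\}$. Loss optimality at $F$ is the notion used by Altman and Léger.

Write $Z_{j,n}=n^p(\hat\theta_{j,n}-\theta)$. We use the following form of asymptotic normality, which allows bias.

**Condition $N(p)$.** There is a compact set $\mathcal K$ of pairs $(\mu,\Sigma)$, with each $\Sigma$ nonsingular, with this property: every sequence $(n_i,F_i)$ with $n_i\to\infty$ and $F_i\in\mathcal F$ has a subsequence along which $(Z_{1,n},Z_{2,n})\xrightarrow{D}N(\mu,\Sigma)$ for some $(\mu,\Sigma)\in\mathcal K$. The limits are *centered* if $\mu=0$ throughout $\mathcal K$.

Let $m_n=(\hat\theta_{1,n}+\hat\theta_{2,n})/2$ and $M_n=n^p(m_n-\theta)$. Since

$$(\hat\theta_{1,n}-\theta)^2-(\hat\theta_{2,n}-\theta)^2=2(\hat\theta_{1,n}-\hat\theta_{2,n})(m_n-\theta),$$

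choosing an estimator amounts to guessing on which side of $m_n$ the parameter lies. Let $c\in(0,1/2]$ be the minimum on $[-1,1]$ of the limiting densities of $M_n$ corresponding to $\mathcal K$. For either sign,

$$\liminf_n\inf_F P_F(0<\pm M_n<t)\ge ct,\qquad 0<t\le1. \tag{2}$$

A rule makes a *mistake* if it returns the estimator with strictly larger loss. Let $\epsilon_n(F)$ be the probability of a mistake, and put

$$\epsilon=\limsup_n\sup_F\epsilon_n(F).$$

Under $N(p)$, a rule is loss optimal if and only if $\epsilon=0$. Indeed, $\epsilon=0$ implies (1). Conversely, a mistake outside the event in (1) requires $\max_jZ_{j,n}^2\le(1+\eta)\min_jZ_{j,n}^2$. The probability of this closed set under the laws in $\mathcal K$ tends uniformly to zero with $\eta$. The same argument shows that $\sup_FP_F(\hat\theta_{1,n}=\hat\theta_{2,n})\to0$.

**Theorem 1** *Suppose $N(p)$ holds on $\mathcal F$ with $0<p<1$.*

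*(a) A loss optimal rule on $\mathcal F$ exists if and only if some estimator is faster than $n^p$ on $\mathcal F$.*

*(b) Let $x,\delta\in(0,1]$. If every estimator $T_n$ satisfies $\limsup_n\sup_FP_F(n^p|T_n-\theta|>x)\ge\delta$, then every rule satisfies*

$$\epsilon\ge\frac\delta8\left(\frac{cx}{\log(4/\delta)}\right)^{1/(1-p)}. \tag{3}$$

*(c) Suppose only that $N(p)$ holds at each $F\in\mathcal F$ separately. Then there is one rule that is loss optimal at every $F$ if and only if there is one estimator that is faster than $n^p$ at every $F$.*

**Proof:** Given a faster estimator $T_n$, select the candidate nearer to it. A mistake requires $m_n$ to lie between $\theta$ and $T_n$. Hence, for every $t>0$,

$$\epsilon_n(F)\le P_F(|M_n|\le t)+P_F(n^p|T_n-\theta|>t).$$

Letting $n\to\infty$ and then $t\to0$ gives $\epsilon=0$.

Now take any rule. Associate with a sample the closed half-line whose endpoint is the midpoint of the two estimates and which contains the selected estimate. If the estimates coincide, use the right half-line. The half-line contains $\theta$ unless there is a mistake or the estimates coincide.

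For each $k=1,2,4,\dots$ not exceeding $n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. Apply the estimators and the rule to each block, with independent auxiliary variables. Let $C_k$ be the intersection of the resulting $k$ half-lines. Let $\hat k$ be the largest $k$ for which

$$C_1\cap C_2\cap C_4\cap\dots\cap C_k\neq\emptyset.$$

Define $T_n$ as the point nearest to $m_n$ in this intersection for $k=\hat k$.

Fix a power of two $K$ and $x\in(0,1]$. There are $2K-1$ half-lines at levels up to $K$. Uniformly in $F$, they all contain $\theta$ with probability at least $1-2K\epsilon-o(1)$. On that event $\hat k\ge K$, so $T_n\in C_K$.

A half-line that contains $\theta$ and has endpoint $m>\theta$ must be $(-\infty,m]$. On the same event, therefore, $T_n\le\theta+xn^{-p}$ provided that some block at level $K$ has its midpoint in $(\theta,\theta+xn^{-p}]$. With $r=\lfloor n/K\rfloor$, each block does so with probability

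$$P_F\{0<M_r\le x(r/n)^p\}\ge cxK^{-p}-o(1),$$

uniformly in $F$, by (2). The $K$ blocks are independent, so the probability that none does so is at most $\exp(-cxK^{1-p})+o(1)$. The same argument applies below $\theta$. Consequently

$$\limsup_n\sup_FP_F(n^p|T_n-\theta|>x)\le2K\epsilon+2\exp(-cxK^{1-p}). \tag{4}$$

The estimator $T_n$ does not depend on $K$. If $\epsilon=0$, letting $K\to\infty$ completes the proof of (a).

For (b), put $K_0=\{\log(4/\delta)/(cx)\}^{1/(1-p)}>1$ and choose a power of two $K\in[K_0,2K_0)$. Then (4) gives $\delta\le4K_0\epsilon+\delta/2$, which is (3).

Neither construction uses $\mathcal F$, $c$ or $p$. Applying the same bounds to each class $\{F\}$ proves (c). ∎

**Remark 1** Two familiar ideas enter the proof. A threshold can be located to order $1/K$ from $K$ correctly labelled random points (see Blumer et al., 1989). Intersecting intervals until they become incompatible is a form of Lepski's (1990) method, used by Goldenshluger and Nemirovski (1997). Here the labels come from the selection rule. Splitting costs a factor $K^p$ in accuracy and the labels gain a factor $K$. No likelihood or contiguity assumption is needed.

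**Remark 2** Parts (a) and (c) extend to any finite number, at least two, of estimators of $\theta\in\mathbb R^\ell$ under squared Euclidean loss, if the full vector of errors satisfies $N(p)$. The limiting losses are almost surely distinct, which gives sufficiency and the equivalence of loss optimality with $\epsilon=0$.

For necessity, replace each half-line by the set of points at least as near to the selected estimate as to any other. For each of the $2\ell$ signed coordinate vectors $e$, consider the event that the normalized errors in a block satisfy

$$|Z_1+e|<\frac1{2\sqrt\ell},\quad |Z_2-e|<\frac1{2\sqrt\ell},\quad 0<|Z_2|^2-|Z_1|^2<t,\quad |Z_j|>2\ \ (j>2).$$

Its limiting probability is at least $c't$ for $t\le1$, with $c'>0$. If this event occurs and there is no mistake, every retained point $\theta+r^{-p}u$ satisfies $2u\cdot(Z_2-Z_1)<t$. When $u\cdot e=|u|_\infty$, this implies $|u|_\infty<t/2$. Taking $t=xK^{-p}$ gives (4) in the maximum norm, with last term $2\ell\exp(-c'xK^{1-p})$.

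The exponent $1/2$ does have a general meaning. Below it, centered estimators can always be improved by averaging over blocks, the device studied by Banerjee, Durot and Sen (2019). The parameter need not be a mean, and the data need not have moments.

**Corollary 1** *If $N(p)$ holds on $\mathcal F$ with centered limits and $0<p<1/2$, then a loss optimal rule on $\mathcal F$ exists.*

**Proof:** Let $T_{n,k}$ be the average of the midpoints from $k$ disjoint blocks of size $\lfloor n/k\rfloor$. For fixed $k$, every sequence $(n_i,F_i)$ has a subsequence along which $n^p(T_{n,k}-\theta)\xrightarrow{D}N(0,vk^{2p-1})$. Here $v$ is bounded by a constant $\bar v$ depending only on $\mathcal K$. Thus

$$\limsup_n\sup_FE_F\min(1,n^p|T_{n,k}-\theta|)\le\bar v^{1/2}k^{p-1/2}.$$

The right side tends to zero with $k$. Hence $T_{n,k_n}$ is faster than $n^p$ if $k_n\to\infty$ slowly enough, and Theorem 1 applies. ∎

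**Remark 3** Centering cannot be dropped. Consider regression with a uniform random design on $[0,1]$ and independent standard Normal errors. Let the regression function range over $|g|\le1$, $|g''|\le1$, and let $\theta=g(1/2)$. Compare the local averages with half-widths $b_1n^{-1/5}$ and $b_2n^{-1/5}$, where $b_1\ne b_2$.

Condition $N(2/5)$ holds, with bounded biases and $\Sigma_{ij}=1/\{2\max(b_i,b_j)\}$. No estimator is faster than $n^{2/5}$ on this class (C. J. Stone, 1980). By Theorem 1, no method of choosing between these two bandwidths is loss optimal on the class.

We next show that the restriction $p<1$ is needed. The reason can be seen in the uniform distribution on $[\theta-1/2,\theta+1/2]$. The estimators $\min y_i+1/2$ and $\max y_i-1/2$ have the best rate, $n$, and yet the signs of their errors are known. Their limits are not Normal. The following artificial model reproduces the effect with Normal limits.

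**Theorem 2** *Let $p>0$ and $0<x\le4^{-p}/6$. There are a class $\mathcal F$, a parameter $\theta$, two estimators satisfying $N(p)$ with $c\ge1/8$, and a selection rule such that:*

*(a) For every estimator $T_n$, some $F\in\mathcal F$ has $\limsup_nP_F(n^p|T_n-\theta|>x)\ge1/3$.*

*(b) If $p\ge1$, the limits are centered and the rule is loss optimal on $\mathcal F$.*

*(c) If $p<1$, the rule has $\epsilon\le(24x)^{1/(1-p)}$.*

Thus both equivalences in Theorem 1 can fail for every $p\ge1$, and the power of $x$ in (3) cannot be improved for any $p<1$.

**Proof:** Put $a=3\cdot4^px\le1/2$. For $k\ge1$, let

$$L_k=2^{k^2},\qquad n_k=4\lceil(L_k\log L_k)/2\rceil.$$

The model is indexed by a sequence of binary words $w_k\in\{0,1\}^{L_k}$. Let $b_k\in\{0,1\}$ be the parity of $w_k$, and define

$$\theta=a\sum_{k\ge1}b_kn_k^{-p}.$$

One observation consists of two items for each $k$, all generated independently:

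1. the position and value of a uniformly chosen coordinate of $w_k$;
2. the bit $b_k$ with probability $1/n_k$, and a blank otherwise.

The first item is the standard parity scheme for sharing a secret. It discloses $b_k$ only when all coordinates have been seen.

*Lower bound.* Give all coordinates independent fair-coin priors and take $n=n_k/4$. The number of draws needed to see all $L_k$ positions, divided by $L_k\log L_k$, tends to one in probability. So some coordinate of $w_k$ is unseen with probability tending to one. Independently, all the second items at level $k$ are blank with probability tending to $\exp(-1/4)$.

When both events occur, $b_k$ is a fair coin given the data and the other words. The two possible values of $\theta$ differ by $an_k^{-p}=3xn^{-p}$. Along these sample sizes, the prior average of $P_F(n^p|T_n-\theta|>x)$ therefore has lower limit at least $\exp(-1/4)/2>1/3$. The reverse Fatou lemma gives (a).

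*The estimators and the rule.* Suppose $n_{k-1}<n\le n_k$. The probability that some coordinate of $w_1,\dots,w_{k-1}$ is unseen is at most

$$\sum_{j<k}L_j\exp(-n_{k-1}/L_j)\le L_{k-1}^{-2}\sum_{j<k}L_j\to0.$$

On that event define the procedures arbitrarily. Otherwise $\theta_0=a\sum_{j<k}b_jn_j^{-p}$ is known. Since $n_{j+1}/n_j\to\infty$, we have, uniformly on $\mathcal F$,

$$n^p(\theta-\theta_0)=b_kh+o(1),\qquad h=a(n/n_k)^p\le1/2. \tag{5}$$

The second items reveal $b_k$ with probability

$$q=1-(1-1/n_k)^n\ge n/(2n_k).$$

We now generate a variable $X$ and a guess of the sign of $X-b_kh$. Write $\phi$ and $\Phi$ for the standard Normal density and distribution function.

If $q\ge h$, consider the function

$$\min\{\phi(u),\phi(u-h)\}\,1\{u\notin[0,h]\}.$$

Its integral is $2\Phi(-h)\ge1-h\ge1-q$. Multiply it by a constant at most one to obtain a function $g$ with integral $1-q$. If the second items do not reveal $b_k$, draw $X$ from the density $g/(1-q)$. If they do, draw $X$ from the density $\{\phi(u-b_kh)-g(u)\}/q$.

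Then $X-b_kh$ is exactly $N(0,1)$. Its sign is always known, because either $b_k$ has been revealed or $X\notin[0,h]$.

If $q<h$, draw $X$ from $N(0,1)$ and guess the sign of $X$. The guess is wrong with probability at most $h$. This case requires $(n/n_k)^{1-p}<2a\le1$, which is impossible when $p\ge1$. When $p<1$, it implies

$$h\le a(2a)^{p/(1-p)}\le(24x)^{1/(1-p)}.$$

Finally, let $\xi$ be an independent $N(0,1)$ variable and take the two estimators to be $\theta_0+n^{-p}(X\pm\xi)$. Select the lower one if the guessed sign is positive, and the upper one otherwise.

By (5), condition $N(p)$ holds. The covariance matrix is twice the identity, and the two means have a common value in $[-1/2,0]$, which is zero if $p\ge1$. Thus $c\ge\phi(3/2)>1/8$. Since $X$ has a bounded density, the $o(1)$ term in (5) changes the probability of a mistake by $o(1)$. This proves (b) and (c). ∎

We now return to the location problem at rate $n^{1/2}$. Let the data have distribution $F(\cdot-\theta)$, and write $\epsilon_n(\theta)$ for the probability of a mistake. The Fisher information is $I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. We use two published results.

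First, suppose $I<\infty$. Under $\theta=0$, the log likelihood ratio of $t/\sqrt n$ to $0$ equals $tIG_n-t^2I/2+o_P(1)$ for each real $t$, where

$$G_n=-\frac1{I\sqrt n}\sum_{i=1}^n\frac{f'}f(y_i)\xrightarrow{D}N(0,1/I)$$

(Hájek, 1972).

Second, there is a translation equivariant estimator $T_n^*$, not depending on $F$, such that $\sqrt n(T_n^*-\theta)\xrightarrow{D}N(0,1/I)$ for every $F$ symmetric about zero (C. J. Stone, 1975). The limit is the point mass at zero when $I=\infty$.

**Theorem 3** *Suppose $\hat\theta_{1,n}$ and $\hat\theta_{2,n}$ are translation equivariant and have a centered nonsingular joint Normal limit at rate $n^{1/2}$. Let $v$ be the variance of the limit of $\sqrt n(m_n-\theta)$, and put $\gamma=1/(vI)$. Then $0\le\gamma\le1$, and the following hold.*

*(a) For every rule, even one depending on $F$, and every probability density $\lambda$,*

$$\liminf_n\int\epsilon_n(\theta)\lambda(\theta)\,d\theta\ge\frac1\pi\arcsin\sqrt\gamma. \tag{6}$$

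*(b) If $F$ is symmetric about zero, the rule that selects the candidate nearer to $T_n^*$ has $\epsilon_n(\theta)\to\pi^{-1}\arcsin\sqrt\gamma$ for every $\theta$.*

*In particular, for symmetric $F$, a rule that is loss optimal at every $\theta$ exists if and only if $I=\infty$.*

**Proof:** If $I=\infty$, part (a) is trivial and (b) follows from the first paragraph of the proof of Theorem 1. Assume $I<\infty$ and work under $\theta=0$.

We need the following form of the convolution theorem (Hájek, 1970), and recall the usual characteristic function proof, due to Bickel. Let $V_n$ be a translation invariant random vector and $U_n$ an equivariant estimator. If $(V_n,\sqrt nU_n,G_n)\xrightarrow{D}(V,U,G)$ along a subsequence, then

$$(V,U-G)\ \text{ is independent of }\ G. \tag{7}$$

Indeed, for bounded continuous $\psi$ and real $s,t$, Le Cam's third lemma and equivariance give

$$E[\psi(V)\exp(isU+tIG-t^2I/2)]=\exp(ist)\,E[\psi(V)\exp(isU)].$$

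Both sides are entire in $t$. Setting $t=i(u-s)/I$ gives

$$E[\psi(V)\exp\{is(U-G)+iuG\}]=\exp\{(s^2-u^2)/(2I)\}\,E[\psi(V)\exp(isU)].$$

The right side is $E\exp(iuG)$ times its value at $u=0$, which proves (7).

Consider first a translation invariant rule. Let $S_n=1$ if it selects the lower estimate and $S_n=-1$ otherwise. Every subsequence has a further subsequence on which $(S_n,\sqrt nm_n,G_n)\xrightarrow{D}(S,M,G)$. Put $W=M-G$. By (7), $(S,W)$ is independent of $G$. Dividing characteristic functions gives $W\sim N(0,v-1/I)$, so $\gamma\le1$. Along this subsequence the probability of a mistake tends to

$$P\{S(W+G)<0\}=E\,\Phi(-SW\sqrt I)\ge E\,\Phi(-|W|\sqrt I). \tag{8}$$

If $\gamma=1$, the last expression is $1/2$. Otherwise it is the probability that $W$ and $M$ have opposite signs. They are centered and jointly Normal with correlation $\sqrt{1-\gamma}$. In both cases the value is $\pi^{-1}\arcsin\sqrt\gamma$, which proves (a) for invariant rules.

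Given an arbitrary rule, draw $\Theta$ from $\lambda$ independently of the data. Select the index that the rule would select on the sample $(y_i-m_n+\Theta)_{i\le n}$. This is an invariant randomized rule. By equivariance, it makes a mistake exactly when the original rule does so on the shifted sample, with true value $\Theta-m_n$.

Given the original sample and estimates, this shift has density $\lambda(\cdot+m_n)$. The mistake probability of the new rule therefore differs from $\int\epsilon_n\lambda$ by at most

$$E\int|\lambda(t+m_n)-\lambda(t)|\,dt.$$

This tends to zero, because $m_n\to0$ in probability and translation is continuous in $L^1$. Part (a) follows.

For (b), apply (7) to $U_n=T_n^*$. Since $U$ and $G$ have the same variance, $U=G$, and hence $\sqrt nT_n^*-G_n\to0$ in probability. The rule is invariant and satisfies $S_n(m_n-T_n^*)\ge0$ whenever the estimates differ. Every subsequential limit therefore has $SW=|W|$, and equality holds in (8).

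Finally, if $I<\infty$ then $\gamma>0$. By dominated convergence, (6) rules out $\epsilon_n(\theta)\to0$ for all $\theta$. ∎

**Remark 4** Suppose an independent validation sample of size $N$ is available, with $N/n\to\nu<\infty$. The proof applies to the pooled sample, with $\gamma$ replaced by $\gamma/(1+\nu)$. So when $I<\infty$, no use of a validation sample of size $O(n)$ is loss optimal at every $\theta$. Altman and Léger (1995, Remark 1) obtain loss optimality from a validation sample of larger order. Every criterion needs one.

**Remark 5** Suppose $F$ is Normal and the candidates have finite variances. Then $\bar y$ can replace $T_n^*$, and the candidate nearer to $\bar y$ is the one with the smaller residual sum of squares. Moreover, $\bar y$ is independent of $\hat\theta_{j,n}-\bar y$. The adjustment factor $1+2\,\mathrm{Cov}(\bar y,\hat\theta_{j,n})/\mathrm{Var}(y_1)$ is therefore the same for both candidates. Thus the adjusted residual sum of squares, although not loss optimal, attains the bound (6).

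## 3 Numerical Examples

We evaluate Theorem 3 for the choice between the mean and the median. The entries below are limits computed from formulas, not simulation results. For the symmetric densities considered, the asymptotic variances are $\mathrm{Var}(y)$ and $1/\{4f(0)^2\}$, and the asymptotic covariance is $E|y|/\{2f(0)\}$.

A risk optimal rule selects the smaller asymptotic variance with probability tending to one. Leave-$d$-out CV is such a rule under the conditions of Altman and Léger's Theorem 3. Its limiting probability of selecting the smaller loss is $1/2+\pi^{-1}\arcsin|\rho|$, where $\rho$ is the limiting correlation between $Z_{1,n}-Z_{2,n}$ and $Z_{1,n}+Z_{2,n}$. The last two columns compare this with the best possible probability.

| Distribution | $1/I$ | Variance of mean | Variance of median | Covariance | Risk optimal rule | Best rule |
|---|---|---|---|---|---|---|
| Normal | 1 | 1 | $\pi/2$ | 1 | 0.615 | 0.615 |
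| Double exponential | 1 | 2 | 1 | 1 | 0.648 | 0.648 |
| Logistic | 3 | $\pi^2/3$ | 4 | $4\log2$ | 0.548 | 0.582 |
| Triangular on $[-1,1]$ | 0 | 1/6 | 1/4 | 1/6 | 0.608 | 1 |
| Uniform on $[-1,1]$ | 0 | 1/3 | 1 | 1/2 | 0.773 | 1 |

In the first two rows one candidate is efficient, and the entries are its asymptotic Pitman closeness probabilities (see Sen, 1986). Theorem 3 adds that no data-driven choice improves on them, in the sense of (6). In the last two rows loss optimality is attainable, although both candidates converge at rate $n^{1/2}$.

The best rule can also improve on the variance of both candidates. Let $(W_1,W_2)$ be the limit of $\sqrt n(\hat\theta_{1,n}-T_n^*,\hat\theta_{2,n}-T_n^*)$. By (7), or directly if $I=\infty$, the limiting distribution of $\sqrt n(\tilde\theta_n-\theta)$ has second moment

$$1/I+E\min(W_1^2,W_2^2).$$

This is 3.19 for the logistic distribution, against 3.29 for the better candidate. For the uniform distribution the figures are 0.301 and 0.333.

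## 4 Conclusion

For i.i.d. data and estimators with a nonsingular joint Normal limit at a rate slower than $n$, loss optimal selection is equivalent to faster estimation. A loss optimal rule can therefore exist only when the candidates have a suboptimal rate, and the rule itself supplies the means of improving on them.

The position of the rate relative to $n^{1/2}$ does not settle the matter. Uniform loss optimality can be impossible at rate $n^{2/5}$, as in pointwise regression. Loss optimality can be possible at rate $n^{1/2}$, as in symmetric location problems with infinite information. What the exponent $1/2$ marks is the range in which centered estimators can always be improved by averaging.

At rate $n$ and beyond, the sign of an error can be known even though the order of the error cannot be reduced. Our example of this with Normal limits is artificial, and we do not know whether it occurs in a familiar model.
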